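\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Drot}{D_{\mathrm{rot}}}
\newcommand{\Dmag}{D_{\mathrm{mag}}}
\newcommand{\Wper}{W_{\mathrm{per}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the well-posedness of the time periodic
magneto-quasi-static problem in a moving geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article deals with the non linear, time periodic problem of mixed
elliptic-parabolic type that describes the magnetic potential in an electric
machine with moving parts. We give an elementary proof of the well-posedness
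theorem of Cesarano, Dapogny and Gangl. A single stability estimate, obtained by
testing the equation with truncations, yields uniqueness and Lipschitz dependence
on the source. It also yields existence, by continuation from a linear problem
that is solved with Fourier series. No existence theorem for evolution equations
or monotone operators is used, and the conducting and insulating regions are
never separated. The proof covers all the motions allowed in the statement,
including those that do not preserve volume, for which the problem need not be
monotone.
\end{abstract}

\maketitle
\hrule
\tableofcontents
\vspace{-0.5cm}
\hrule
\bigskip

%=====================================================================
\section{Introduction}

\noindent When an electric motor turns, the variations of the magnetic field
induce eddy currents in its conducting parts. The magneto-quasi-static model,
which accounts for them, combines several awkward features. It is parabolic in
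the conductors and elliptic elsewhere, it is non linear because iron saturates,
and its coefficients move with the rotor. Moreover, in the permanent regime, the
initial condition is replaced by periodicity in time.

Cesarano, Dapogny and Gangl base their study of the optimal design of motors on
the well-posedness of this problem \cite[Th.~4.1]{CDG}. Their proof transports
the equation to the configuration at rest, then eliminates the insulating region
by means of a non linear Dirichlet-to-Neumann operator; see \cite{BLS} for a
related analysis in a fixed geometry. The reduced problem is solved with a
time-dependent variant of a result on maximal monotone operators
\cite[Th.~32.D]{Zeidler}, and its solution is finally extended to the whole
machine.

Among related contributions, the shortest argument known to us is outlined by
Egger and Schafelner \cite[Rem.~3]{ES}, for operators that do not depend on time.
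It is a fixed point iteration whose steps are linear periodic problems, solved by
the theory of degenerate evolution equations. Let us also mention the inf-sup
analyses of linear problems in \cite{GGS}, for a rotating geometry, and in
\cite{LVB}, for general motions with an initial condition.

The periodic arguments in \cite{CDG,ES,GGS} rely on the same cancellation: the
time derivative, tested against the unknown, integrates to zero over a period.
This is true for a rotation. However, \cite[Th.~4.1]{CDG} is stated for smooth
periodic motions that may compress the conductors, see also
\cite[Rem.~2.2]{CDG}. The cancellation then fails, and monotonicity may be lost
(Remark~\ref{rem.mono} below). The first step of the proof in
\cite[App.~B.3]{CDG} omits the Jacobian determinant of the motion, so that, as
written, it deals with the volume-preserving case.

We prove the full statement by a direct argument made of two parts.
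\begin{itemize}
\item A stability estimate is obtained by testing the equation with
Stampacchia's truncations \cite{Stampacchia}, then cutting the space-time
cylinder into finitely many slices along level sets. The slicing idea is due to
Bottaro and Marina \cite{BM}, who used it for non coercive elliptic equations.
Here, it takes the place of the maximum principle, which is the tool of
\cite{EF} for periodic problems on moving surfaces. For a rotation, this whole
part reduces to one line.
\item Existence follows from this estimate by the classical method of
continuity, see \cite[\S 5.2]{GT} for its linear version. As in \cite{ES}, the
Banach fixed point theorem serves to compare the problem with a linear,
time-invariant one.
\end{itemize}
The exterior boundary value problem, the Dirichlet-to-Neumann operator, the traces
on interfaces and the abstract theory of evolution equations are thus all
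avoided. In particular, no regularity is required of the material phases.

Section~\ref{sec.setting} describes the problem and states the theorem, which is
proved in Section~\ref{sec.proof}. Section~\ref{sec.concl} contains some closing
comments, and Appendix~\ref{app} lists the textbook facts that we use.

%=====================================================================
\section{Setting of the magneto-quasi-static problem}\label{sec.setting}

\noindent We present the assumptions on the machine in Section~\ref{sec.geo},
before turning to the functional spaces and to the theorem in
Section~\ref{sec.not}.

\subsection{Description of the materials and of their motion}\label{sec.geo}

\noindent The machine occupies a bounded domain $D\subset\R^d$, $d\ge1$, and is
observed over a period $(0,T)$; we set $Q=(0,T)\times D$. The rotor is an open
subset $\Drot$ of $D$, which contains a ferromagnetic phase $\Omega$ and the
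magnets $\Dmag$.

At rest, the conductivity $\sigma$ equals a constant $\sigma_m>0$ in $\Dmag$ and
$0$ elsewhere. The reluctivity $\nu(x,s)$ is measurable in $x$, and there are
constants $0<\underline\nu\le\overline\nu$ such that
\begin{equation}\label{eq.nu}
\underline\nu\le\frac{\nu(x,r)r-\nu(x,s)s}{r-s}\le\overline\nu
\qquad\text{for } x\in D,\ \ 0\le s<r .
\end{equation}
This includes the reluctivity of \cite{CDG}, which is a law $\hat\nu(s)$ of this
type in iron and a positive constant in each of the other materials.

The motion is a smooth mapping $(t,x)\mapsto\varphi_t(x)$ on
$[0,T]\times\overline D$. Each $\varphi_t$ is a diffeomorphism of $\overline D$,
with $\varphi_t(D)=D$, and
\begin{equation}\label{eq.per}
\varphi_0=\varphi_T=\Id\quad\text{on }\Drot .
\end{equation}
In \cite{CDG}, $\varphi_t$ is also required to preserve the rotor and the air gap
and to fix the stator; we shall not need this. The velocity and the moving
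coefficients are defined by
\[
v(t,\varphi_t(x))=\partial_t\varphi_t(x),\qquad
\sigma_{\Omega(t)}(\varphi_t(x))=\sigma(x),\qquad
\nu_{\Omega(t)}(\varphi_t(x),s)=\nu(x,s).
\]

\subsection{Notations and statement of the well-posedness result}\label{sec.not}

\noindent We use the following notations.
\begin{itemize}
\item The space $V=H^1_0(D)$ has the norm $\|\nabla\cdot\|_{L^2(D)}$, and
$V^*=H^{-1}(D)$. We set $X=L^2(0,T;V)$, so that $X^*=L^2(0,T;V^*)$. Brackets
denote duality pairings, and $\nabla$ acts on the space variable only.
\item For a function $w$ on $Q$, we write $\overline w(t,x)=w(t,\varphi_t(x))$.
\item We set $J=\lvert\det\nabla\varphi_t\rvert$ and $B=[\nabla\varphi_t]^{-T}$.
\end{itemize}
Since $\sigma_{\Omega(t)}$ is discontinuous, let us specify the meaning of its
product with a time derivative. If $u$ is smooth and $w\in C_c^\infty(Q)$, a
change of variables gives
\begin{equation}\label{eq.dt}
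\big\langle\sigma_{\Omega(t)}\partial_tu,w\big\rangle
+\int_Q\sigma_{\Omega(t)}(v\cdot\nabla u)\,w\,\dd x\,\dd t
=-\int_Q\sigma\overline u\,\partial_t(J\overline w)\,\dd x\,\dd t
=\big\langle\partial_t(\sigma\overline u),J\overline w\big\rangle .
\end{equation}
For any $u\in X$, this formula defines the distribution
$\sigma_{\Omega(t)}\partial_tu$. It is the only extension that is continuous with
respect to $u\in X$; see also \cite{LVB} about such products. The solution is
sought in
\[
W=\big\{u\in X:\ \sigma_{\Omega(t)}\partial_tu\in X^*\big\},\qquad
\|u\|_W^2=\|u\|_X^2+\|\sigma_{\Omega(t)}\partial_tu\|_{X^*}^2 .
\]
The mappings $w\mapsto\overline w$ and $w\mapsto J\overline w$ are isomorphisms
of $X$ which preserve $C_c^\infty(Q)$. Hence, by \eqref{eq.dt}, a function
$u\in X$ belongs to $W$ if and only if $\partial_t(\sigma\overline u)\in X^*$. In
this case, $\sigma\overline u\in H^1(0,T;V^*)\subset C([0,T];V^*)$, and the
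condition $u(0,\cdot)=u(T,\cdot)$ on $\Dmag$ is expressed by the space
\[
\Wper=\big\{u\in W:\ (\sigma\overline u)(0)=(\sigma\overline u)(T)\big\}.
\]
Reading this condition in $L^2(\Dmag)$, as in \cite{CDG}, gives the same space,
see Remark~\ref{rem.trace}. The magneto-quasi-static problem consists in finding
$u\in\Wper$ such that, for all $w\in X$,
\begin{equation}\label{eq.pb}
\big\langle\sigma_{\Omega(t)}\partial_tu,w\big\rangle
+\int_Q\Big(\sigma_{\Omega(t)}(v\cdot\nabla u)\,w
+\nu_{\Omega(t)}(x,|\nabla u|)\nabla u\cdot\nabla w\Big)\,\dd x\,\dd t
=\langle f,w\rangle .
\end{equation}

\begin{theorem}[{\cite[Th.~4.1]{CDG}}]\label{th.main}
For each $f\in L^2(0,T;H^{-1}(D))$, exactly one function $u\in\Wper$ satisfies
\eqref{eq.pb}. The solutions $u_1$, $u_2$ for two sources $f_1$, $f_2$ satisfy
\[
\|u_1-u_2\|_W\le C\,\|f_1-f_2\|_{L^2(0,T;H^{-1}(D))},
\]
where $C$ depends only on $D$, $T$, $\varphi$, $\sigma_m$, $\underline\nu$ and
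$\overline\nu$.
\end{theorem}

%=====================================================================
\section{Proof of the well-posedness theorem}\label{sec.proof}

\noindent After rewriting the problem at rest in Section~\ref{sec.rest}, we prove
the stability estimate in Section~\ref{sec.stab}, and we deduce the theorem from
it in Section~\ref{sec.exist}.

\subsection{Reformulation in the configuration at rest}\label{sec.rest}

\noindent By \eqref{eq.dt}, the mapping $u\mapsto\overline u$ is an isomorphism
from $\Wper$ onto the Hilbert space
\[
Y=\big\{u\in X:\ \partial_t(\sigma u)\in X^*,\ (\sigma u)(0)=(\sigma u)(T)\big\},
\qquad \|u\|_Y^2=\|u\|_X^2+\|\partial_t(\sigma u)\|_{X^*}^2 .
\]
The same change of variables turns \eqref{eq.pb} into the equation
$\calF(\overline u)=\widetilde f$. Here, $f\mapsto\widetilde f$ is the
isomorphism of $X^*$ given by
$\langle\widetilde f,\overline w\rangle=\langle f,w\rangle$, and
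$\calF:Y\to X^*$ is defined by
\begin{equation}\label{eq.F}
\calF(u)=J\,\partial_t(\sigma u)-\dv a(t,x,\nabla u),
\end{equation}
with $a(t,x,\xi)=J\,\nu(x,|B\xi|)\,B^TB\xi$. All we need to know about the
$C^1$ function $J$ and the measurable field $a$ is that, for some $M\ge1$ and all
$\xi,\eta\in\R^d$,
\begin{equation}\label{eq.H}
\begin{gathered}
M^{-1}\le J\le M,\qquad |\partial_tJ|+|\nabla J|\le M,\qquad
\sigma J(0,\cdot)=\sigma J(T,\cdot),\\
a(0)=0,\qquad |a(\xi)-a(\eta)|\le M|\xi-\eta|,\qquad
(a(\xi)-a(\eta))\cdot(\xi-\eta)\ge M^{-1}|\xi-\eta|^2,
\end{gathered}
\end{equation}
where the variables $(t,x)$ are omitted. These bounds make $\calF$ Lipschitz
continuous from $Y$ to $X^*$.

The first line of \eqref{eq.H} follows from \eqref{eq.per} and the smoothness of
$\varphi$. The second one is a well-known consequence of \eqref{eq.nu}. Indeed,
since $J$, $B$ and their inverses are bounded, it suffices to check it for
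$h(\xi)=\nu(|\xi|)\xi$. With $r=|\xi|$, $s=|\eta|$ and
$c=rs-\xi\cdot\eta\ge0$, we have $|\xi-\eta|^2=(r-s)^2+2c$. As
$\underline\nu\le\nu\le\overline\nu$ on $(0,\infty)$, it follows that
\begin{align*}
(h(\xi)-h(\eta))\cdot(\xi-\eta)
&=(\nu(r)r-\nu(s)s)(r-s)+(\nu(r)+\nu(s))\,c\ \ge\ \underline\nu\,|\xi-\eta|^2,\\
|h(\xi)-h(\eta)|^2
&=(\nu(r)r-\nu(s)s)^2+2\nu(r)\nu(s)\,c\ \le\ \overline\nu^2|\xi-\eta|^2 .
\end{align*}

Let us finally observe that \emph{the $T$-periodic trigonometric polynomials in
$t$ with coefficients in $V$ are dense in $Y$}. Let $S_n$ denote the $n$-th
partial sum of the Fourier series in time. For $u\in Y$, an integration by parts,
whose boundary terms cancel by periodicity, shows that
$\partial_t(\sigma S_nu)=S_n\partial_t(\sigma u)$. Hence $S_nu\to u$ in $Y$, by
fact (iii) of Appendix~\ref{app}.

\subsection{The stability estimate}\label{sec.stab}

\noindent The next result is the core of the proof.

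\begin{proposition}\label{prop.stab}
Let $(J,a)$ be any pair satisfying \eqref{eq.H}, and let $\calF$ be given by
\eqref{eq.F}. There is a constant $K$, depending only on $D$, $T$, $\sigma_m$ and
$M$, such that
\[
\|u_1-u_2\|_Y\le K\,\|\calF(u_1)-\calF(u_2)\|_{X^*}
\qquad\text{for all }u_1,u_2\in Y .
\]
\end{proposition}

\begin{proof}
All the constants below depend only on $D$, $T$, $\sigma_m$ and $M$. Both sides
of the estimate are continuous on $Y\times Y$, so we may assume that $u_1$ and
$u_2$ are trigonometric polynomials. Set $w=u_1-u_2$ and
$g=\calF(u_1)-\calF(u_2)$. For a.e.\ $t$, we have
\begin{equation}\label{eq.diff}
\int_D\sigma J\,\partial_tw\,z\,\dd x
+\int_D\big(a(\nabla u_1)-a(\nabla u_2)\big)\cdot\nabla z\,\dd x
=\langle g(t),z\rangle\qquad\text{for all }z\in V .
\end{equation}
Replacing $z$ with $z/J$, we see that
$\|\partial_t(\sigma w)\|_{X^*}\le C(\|g\|_{X^*}+\|w\|_X)$. It is therefore
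enough to prove that $\|w\|_X\le C\|g\|_{X^*}$.
\par\medskip

\noindent\textit{Step 1: We bound the $L^2$ norm of $\nabla w$ by a weaker norm
on each superlevel set of $|w|$.}\par\medskip

\noindent For $k\ge0$, let
\[
z=\operatorname{sign}(w)\,(|w|-k)_+,\qquad
Q_k=\big\{(t,x)\in Q:\ |w|>k,\ \nabla w\ne0\big\}.
\]
By fact (i), $z(t)\in V$, and $\nabla z$ equals $\nabla w$ on $Q_k$ and $0$
elsewhere. Besides, $\partial_t(z^2)=2z\,\partial_tw$. The energy
$E(t)=\int_D\sigma Jz^2\,\dd x$ is of class $C^1$ on $[0,T]$, with $E(0)=E(T)$.
Testing \eqref{eq.diff} with $z(t)$ and using $|\partial_tJ|\le M^2J$, we get
\[
E'+\frac2M\|z\|_V^2\le M^2E+2\langle g,z\rangle,
\quad\text{and so}\quad
E'-M^2E+\frac1M\|z\|_V^2\le M\|g\|_{V^*}^2 .
\]
Extend $E$, $z$ and $g$ periodically in time; $E$ is then Lipschitz continuous on
$\R$. For any $s\in(0,T)$, we multiply the last inequality by $e^{-M^2(t-s)}$,
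integrate over $(s,s+T)$ and discard the non negative term in $E(s+T)$. This
gives
\[
\frac{e^{-M^2T}}{M}\,\|z\|_X^2\le M\|g\|_{X^*}^2+E(s).
\]
By the Sobolev inequality (ii), $E(s)^{1/2}\le C\|\nabla z(s)\|_{L^q(D)}$, where
$q=\frac{2d}{d+1}<2$. Taking square roots, averaging over $s\in(0,T)$ and using
H\"older's inequality in time, we obtain
\begin{equation}\label{eq.rev}
\|\nabla w\|_{L^2(Q_k)}\le C_0\|g\|_{X^*}+C_0\|\nabla w\|_{L^q(Q_k)}
\qquad\text{for all }k\ge0 .
\end{equation}
\par\smallskip

\noindent\textit{Step 2: We absorb the last term of \eqref{eq.rev}, one slice at
a time.}\par\medskip

\noindent Fix an integer $N$ such that $C_0(|Q|/N)^{1/(2d)}\le\frac12$. By fact
(i), $\nabla w=0$ a.e.\ on each set $\{|w|=k\}$. Hence the non increasing
function $k\mapsto|Q_k|$ is continuous, and it tends to $0$ at infinity. With
$Q_\infty=\emptyset$, we can thus choose levels
$0=k_0\le k_1\le\dots\le k_N=\infty$ such that each slice
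$Q_{k_j}\setminus Q_{k_{j+1}}$ has measure $|Q_0|/N\le|Q|/N$.

Let $y_j=\|\nabla w\|_{L^2(Q_{k_j})}$, so that $y_0=\|w\|_X$ and $y_N=0$. For
$j<N$, we apply \eqref{eq.rev} with $k=k_j$, and we split $Q_{k_j}$ into the
$j$-th slice and $Q_{k_{j+1}}$. Since $\frac1q-\frac12=\frac1{2d}$, H\"older's
inequality on these two sets yields
\[
y_j\le C_0\|g\|_{X^*}+\tfrac12\,y_j+C_0|Q|^{1/(2d)}\,y_{j+1}.
\]
Therefore $y_j\le C(\|g\|_{X^*}+y_{j+1})$. Applying this $N$ times, with $N$
independent of $w$, we get $y_0\le C\|g\|_{X^*}$.
\end{proof}

\begin{remark}\label{rem.mono}
The two steps above are only needed for motions that compress the magnets.
\begin{itemize}
\item If $J$ does not depend on time in $\Dmag$, as for a rotation, it suffices
to take $z=w(t)$ in \eqref{eq.diff} and to integrate over $(0,T)$. This gives
$\|w\|_X\le M\|g\|_{X^*}$.
\item In general, the operator $\calF$ need not be monotone. Indeed, for
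$u\in C_c^\infty(Q)$,
\[
\langle\calF(u)-\calF(0),u\rangle
=\int_Q\Big(a(\nabla u)\cdot\nabla u-\frac\sigma2\,\partial_tJ\,u^2\Big)
\,\dd x\,\dd t .
\]
If $\Dmag$ is open and $J$ varies in time at one of its points, periodicity
forces $\partial_tJ>0$ on a non empty open subset of $(0,T)\times\Dmag$. For a
fixed $u\neq0$ supported there, the above quantity is negative when $\sigma_m$ is
large.
\end{itemize}
\end{remark}

\subsection{Existence by continuation from a linear problem}\label{sec.exist}

\begin{proof}[Proof of Theorem~\ref{th.main}]
In view of Section~\ref{sec.rest}, Proposition~\ref{prop.stab} gives uniqueness
and the Lipschitz estimate. It remains to show that $\calF:Y\to X^*$ is onto. Let
\[
\calF_0(u)=\partial_t(\sigma u)-\Delta u,\qquad
\calF_\theta=\calF_0+\theta(\calF-\calF_0),\quad 0\le\theta\le1 .
\]
The conditions \eqref{eq.H} are stable under convex combinations, and they hold
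for the pair $J=1$, $a(\xi)=\xi$ that defines $\calF_0$. Hence
Proposition~\ref{prop.stab} applies to all the $\calF_\theta$, with the same
constant $K$.
\par\medskip

\noindent\textit{Step 1: We show that $\calF_0$ is onto.}\par\medskip

\noindent This operator is linear, continuous and bounded below, so its range is
closed. Let $g=\sum_ng_ne^{in\omega t}$, with $\omega=2\pi/T$, be a trigonometric
polynomial with values in $V^*$. By the Lax--Milgram lemma (iv), each equation
\[
in\omega\,\sigma u_n-\Delta u_n=g_n
\]
has a solution $u_n\in H^1_0(D;\mathbb C)$, since the real part of the associated
quadratic form is $\int_D|\nabla u|^2\,\dd x$. The real part of
$\sum_nu_ne^{in\omega t}$ belongs to $Y$, and $\calF_0$ maps it to $g$. Such
functions $g$ are dense in $X^*$, so $\calF_0$ is onto.
\par\medskip

\noindent\textit{Step 2: We increase $\theta$ by steps of a fixed size.}
\par\medskip

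\noindent Suppose that $\calF_\theta$ is onto. It then has a $K$-Lipschitz
inverse, and for $\tau\in[0,1]$ and $g\in X^*$, the equation $\calF_\tau(u)=g$ is
equivalent to
\[
u=\calF_\theta^{-1}\big(g-(\tau-\theta)(\calF-\calF_0)(u)\big).
\]
Let $L>0$ be a Lipschitz constant of $\calF-\calF_0$. If
$|\tau-\theta|\le1/(2KL)$, the right-hand side is a contraction of $Y$, and
$\calF_\tau$ is onto by the Banach fixed point theorem. Starting from $\calF_0$,
we reach $\calF_1=\calF$ in finitely many steps.
\end{proof}

\begin{remark}\label{rem.trace}
For a trigonometric polynomial $u$, comparing $\int_D\sigma u^2\,\dd x$ with its
mean in time gives
\[
\max_{t\in[0,T]}\int_D\sigma u^2\,\dd x
\le\frac1T\int_Q\sigma u^2\,\dd x\,\dd t
+2\,\|\partial_t(\sigma u)\|_{X^*}\|u\|_X .
\]
By density, every $u\in Y$ is continuous in time with values in $L^2(\Dmag)$, and
$u(0)=u(T)$ in that space. Conversely, this property implies
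$(\sigma u)(0)=(\sigma u)(T)$ in $V^*$. The two readings of the periodicity
condition therefore agree.
\end{remark}

%=====================================================================
\section{Conclusion and perspectives}\label{sec.concl}

\noindent We have derived the three assertions of the well-posedness theorem from
one estimate, for every admissible motion. The Lipschitz constant does not depend
on the shape $\Omega$, which is convenient when this shape varies during an
optimization process. Since the reluctivity only enters through \eqref{eq.H}, the
proof also covers anisotropic laws that are strongly monotone and Lipschitz
continuous. On the other hand, the truncations require a scalar unknown. The
vector-valued eddy current system with a compressible motion would call for
another argument.

%=====================================================================
\appendix
\section{A few textbook facts used in the proof}\label{app}

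\noindent Apart from the Banach fixed point theorem, we have used the following
results; see \cite[Chap.~7]{GT} for the first two.
\begin{enumerate}[(i)]
\item \emph{Truncation.} If $w\in H^1_0(D)$ and $k\ge0$, then
$\operatorname{sign}(w)(|w|-k)_+\in H^1_0(D)$. Its gradient equals $\nabla w$
a.e.\ on $\{|w|>k\}$ and $0$ a.e.\ elsewhere. Moreover, $\nabla w=0$ a.e.\ on
$\{|w|=k\}$.
\item \emph{Sobolev inequality.} If $D\subset\R^d$ is bounded and
$q=\frac{2d}{d+1}$, then $\|z\|_{L^2(D)}\le C_D\|\nabla z\|_{L^q(D)}$ for all
$z\in H^1_0(D)$. Indeed, $W^{1,q}_0(D)$ is embedded in $L^{2d/(d-1)}(D)$ if
$d\ge2$, and in $L^\infty(D)$ if $d=1$.
\item \emph{Fourier series.} If $H$ is a separable Hilbert space, the partial
Fourier sums of any $u\in L^2(0,T;H)$ converge to $u$ in $L^2(0,T;H)$.
\item \emph{Lax--Milgram lemma.} Let $b$ be a bounded sesquilinear form on a
complex Hilbert space, with $\operatorname{Re}b(u,u)\ge\alpha\|u\|^2$ for all $u$
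and some $\alpha>0$. Then every bounded antilinear form equals $b(u,\cdot)$ for
exactly one $u$.
\end{enumerate}

\end{document}
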